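# The Price of Grid Sampling on Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much accuracy is lost when a bandlimited signal on a product graph is observed on a grid, i.e., on a product of node sets of the two factors, instead of on an arbitrary set of as many nodes. We call the ratio of the two optimal mean squared errors the price of the grid. Let the bandwidths of the factors be $K_1\ge K_2\ge2$. With the minimum number $K_1K_2$ of samples, the worst-case price lies between $(K_1-1)(K_2-1)+1$ and $K_1(K_2-1)+1$. For arbitrary bands, we determine it up to absolute constants for every number $m$ of samples. It first drops and eventually grows like $\sqrt m$. For low-pass Laplacian bands it stays bounded, and for large $m$ its exact order is $\min\{(K_1K_2)^{2/3},K_2\sqrt{K_1}\}$. All lower bounds hold on connected unweighted graphs.

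**Index Terms:** A-optimal design, graph signal processing, product graphs, sparse sampling, volume sampling.

## 1. Introduction

Data indexed by two domains, such as sensors and time instants, or users and items, can be modeled as a signal on the product of two graphs. Ortiz-Jiménez, Coutino, Chepuri and Leus [1], [2] proposed to sample such a signal by choosing nodes in each factor and observing all of their combinations. Varma and Kovačević [3] studied the same scheme for noiseless recovery. We refer to these sampling sets as *grids*. Their appeal is that design and reconstruction only involve the small factors.

Further design methods for tensor signals have followed [4]–[7]. The near-optimality guarantees for grid design, from the factor $1/2$ in [1] to the recent factor approaching $1-1/e$ in [7], concern a surrogate cost and compare a grid with other grids. They leave open whether the best grid is a good sampling set.

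The theory of experimental design suggests that it is. If samples may be repeated and split into arbitrary fractions, product designs are exactly optimal for Kronecker models [8], [9]. Tensor grids also maximize the interpolation determinant for tensor-product polynomials on the cube [10]. A sampling set on a graph, however, contains each node either once or not at all.

In this paper, we compare the mean squared error (MSE) of the best grid with that of the best arbitrary set of $m$ nodes. Known subset selection bounds [11], [12], combined with [9], limit the ratio to $m$ in general and to $O(K_1K_2)$ for low-pass Laplacian bands. We are not aware of an earlier worst-case lower bound. For equal bandwidths $K$, we show that the ratio can reach $(1-o(1))K^2$ at the critical sampling rate. For large budgets, its worst-case order is $K^{4/3}$ for Laplacian bands and $\sqrt m$ for adjacency bands. The lower bounds apply to every algorithm that outputs a grid.

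## 2. Background and modeling

Calligraphic letters denote sets, $e_k$ is the $k$th coordinate vector, and all matrices are real. We put $\operatorname{tr}T^{-1}=\infty$ for singular $T$. With this convention, $\operatorname{tr}T^{-1}$ is a continuous function from the positive semidefinite matrices to $(0,\infty]$.

### 2.1. Bandlimited signals on product graphs

For $\nu=1,2$, let $\mathcal G_\nu$ be an undirected graph on a set $\mathcal V_\nu$ of $N_\nu$ nodes. Its *band* is the span of $K_\nu$ orthonormal eigenvectors of a graph-shift operator, collected in a matrix $\tilde U_\nu$. As in [1], the signal is $x=(\tilde U_1\otimes\tilde U_2)\tilde x_{\rm f}$, whichever graph product is used. We assume $K_1\ge K_2\ge2$ and write $\tilde K=K_1K_2$.

Let $a_i\in\mathbb R^{K_1}$ and $b_j\in\mathbb R^{K_2}$ be the rows of $\sqrt{N_1}\tilde U_1$ and $\sqrt{N_2}\tilde U_2$, so that

$$\frac1{N_1}\sum_i a_ia_i^T=I,\qquad \frac1{N_2}\sum_j b_jb_j^T=I. \tag{1}$$

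A *Laplacian band* belongs to the smallest eigenvalues of the combinatorial Laplacian of a connected graph. It contains the constant signal. An *adjacency band* belongs to the largest eigenvalues of the adjacency matrix.

### 2.2. Sampling sets and their error

Suppose that $x$ is observed on $\mathcal S\subseteq\mathcal V_1\times\mathcal V_2$ in white noise of unit variance. The MSE per node of the least-squares reconstruction is

$$E(\mathcal S)=\operatorname{tr}T(\mathcal S)^{-1},\qquad T(\mathcal S)=\sum_{(i,j)\in\mathcal S}a_ia_i^T\otimes b_jb_j^T .$$

For a grid, $E(\mathcal L_1\times\mathcal L_2)=E_1(\mathcal L_1)E_2(\mathcal L_2)$. Here $E_1(\mathcal L)=\operatorname{tr}(\sum_{i\in\mathcal L}a_ia_i^T)^{-1}$, and $E_2$ is defined likewise.

**Definition 1 (Price of the grid).** For an integer $m\ge\tilde K$, let

$$E_{\rm gr}=\min_{|\mathcal L_1||\mathcal L_2|\le m}E(\mathcal L_1\times\mathcal L_2),\qquad E_{\rm un}=\min_{|\mathcal S|\le m}E(\mathcal S),\qquad \rho(m)=\frac{E_{\rm gr}}{E_{\rm un}}.$$

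We denote by $P(m)$ the supremum of $\rho(m)$ over all pairs of graphs and bands with bandwidths $K_1,K_2$. We denote by $P_0(m)$ the supremum over the pairs in which both bands contain the constant signal.

The budget $m$ counts observed nodes, which is the measure of compression reported in the experiments of [1]. The design constraint in [1] is instead on $|\mathcal L_1|+|\mathcal L_2|$. For that cost grids are trivially optimal, since every set lies in the product of its projections.

## 3. The price of the grid

We begin with the critical budget $m=\tilde K$. Repeated samples are useless here, so the next result also applies to saturated designs in classical experimental design.

**Theorem 1.** *At the critical budget,*

$$(K_1-1)(K_2-1)+1\;\le\;P_0(\tilde K)\;\le\;P(\tilde K)\;\le\;K_1(K_2-1)+1 .$$

*The lower bound holds for Laplacian bands of connected unweighted graphs.*

*Proof.* See Appendix B. ∎

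The ratio of the two bounds is at most $K_1/(K_1-1)$, so they agree asymptotically. One might expect additional samples to remove the loss. For general bands they help only up to a point.

**Theorem 2.** *Let $m=\tilde K+r$ with $r\ge0$, and let*

$$\Psi=\frac{K_1K_2}{(1+r/K_1)(1+r/K_2)}+\min\{r,K_1\}+\sqrt r .$$

*Then $\Psi/8\le P(m)\le432\,\Psi$. Half of the first term of $\Psi$ is a lower bound for Laplacian bands. Half of the second term and a quarter of the third are lower bounds for adjacency bands. In each case the graphs can be taken connected and unweighted.*

*Proof.* See Appendix C. ∎

Thus the price is unbounded even for $K_1=K_2=2$. The presence of the constant signal in the bands prevents this and leads to a different exponent.

**Theorem 3.** *Let $\Gamma=\min\{(K_1K_2)^{2/3},\,K_2\sqrt{K_1}\}$. Then*

$$P_0(m)\le540\,\Gamma\quad\text{for }m\ge2\tilde K,\qquad P_0(m)\ge\Gamma/450\quad\text{for }m\ge\tilde K^3 .$$

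*The lower bound holds for Laplacian bands of connected unweighted graphs.*

*Proof.* See Appendix D. ∎

Table 1 collects the results for equal bandwidths. We have not optimized the constants.

| Extra samples $r$ | Arbitrary bands | Laplacian bands |
|---|---|---|
| $0\le r\le K$ | $\Theta(K^2)$ | $\Theta(K^2)$ |
| $K\le r\le K^{3/2}$ | $\Theta(K^4/r^2)$ | $\Theta(K^4/r^2)$ |
| $K^{3/2}\le r\le K^2$ | $\Theta(K)$ | $O(K)$ |
| $K^2\le r\le K^6$ | $\Theta(\sqrt r)$ | $O(\min\{\sqrt r,K^{4/3}\})$ |
| $r\ge K^6$ | $\Theta(\sqrt r)$ | $\Theta(K^{4/3})$ |

*Table 1. Worst-case price for $K_1=K_2=K$ and $m=K^2+r$.*

The grids behind the upper bounds in Theorems 2 and 3 are obtained by rounding convex programs on the separate factors. To compare them with arbitrary sets, we use a product form of the standard duality bound for A-optimal design [13].

Call $y_i=\|Ca_i\|^2$ a *score* on $\mathcal V_1$ if $C$ is a square matrix with $\operatorname{tr}C=1$. Define scores $z_j=\|Db_j\|^2$ on $\mathcal V_2$ in the same way. For invertible $T=T(\mathcal S)$, the Cauchy–Schwarz inequality gives $1=\operatorname{tr}(C\otimes D)\le\|(C\otimes D)T^{1/2}\|_F\|T^{-1/2}\|_F$. Hence, for all scores $y,z$ and all $\mathcal S$,

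$$\frac1{E(\mathcal S)}\le\sum_{(i,j)\in\mathcal S}y_iz_j . \tag{2}$$

If the first band contains the constant signal, then by (1) there is a unit vector $e$ with $e^Ta_i=1$ for all $i$. Taking $C=ee^T$ shows that $y\equiv1$ is a score, and likewise for the second factor.

Time is often modeled by a cycle, as in [1]. If the band of a cycle consists of whole eigenspaces, then its rows have equal norms, and the price does not depend on the temporal bandwidth.

**Corollary 1.** *Suppose that the rows of one factor have equal norms, and that the band of the other factor has dimension $K$ and contains the constant signal. Then $\rho(m)\le444\sqrt K$ for $m\ge2\tilde K$.*

*Proof.* See Appendix D. ∎

## 4. Examples

This section describes two of the constructions informally. The rigorous versions are in the appendices.

### 4.1. Four samples

Let $K_1=K_2=2$, with rows $(1,\xi)$ and $(1,\zeta)$, so that the signal is $c+g\xi+h\zeta+F\xi\zeta$. Let $\xi\in\{0,M,M^2,M^3\}$ and $\zeta\in\{0,-M,M^2,M^3\}$ with $M$ large. Any two values in a factor differ greatly in magnitude. A $2\times2$ grid therefore reads $c$ essentially from one sample, and its error is at least $1-o(1)$.

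Now observe $(M^3,0)$, $(0,M^3)$, $(M,M^2)$ and $(M^2,-M)$. The first two samples control $g$ and $h$. Averaging the last two cancels $F$, and the error tends to $1/2$. In higher dimensions, $(K_1-1)(K_2-1)+1$ samples can be averaged in this way.

### 4.2. Peaks of two heights

Let $K_1=K_2=K$, and let every nonconstant eigenvector be flat apart from a peak. In each factor, a fraction $\theta$ of the peaks have energy about $K$, and the others are much higher. An unstructured set can pair the peaks of each factor with many nodes of the other factor. Its error is then of order $(1+\theta^2K+\theta^3K^2)/m$.

A grid with many nodes is long in some direction. There all peaks are diluted, which costs a factor $K$. In the other direction it still needs $K$ nodes, which dilutes the low peaks and costs a factor $\theta K$. At $\theta=K^{-2/3}$, the ratio of the two errors has order $K^{4/3}$.

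## 5. Conclusions

We have measured the accuracy that is lost by sampling a product graph through its factors. The worst-case loss is now known asymptotically at the critical rate, up to constants for arbitrary bands at every budget, and up to constants for Laplacian bands at large budgets. It depends strongly on the choice of graph-shift operator.

Three questions remain open. The bounds of Theorem 1 differ by $K_2-1$. For Laplacian bands at the intermediate budgets of Table 1, we have no matching lower bound. Finally, our extremal graphs are large and dense, and the price may be smaller on graphs of bounded degree.

## Appendix A. Auxiliary results

The first lemma consists of known volume sampling arguments. Part (a) follows [11], [12], and part (b) uses the distribution of [14]. We prove it in the form that we need.

**Lemma 1.** *Let $c_1,\dots,c_n$ span $\mathbb R^K$, with repetitions allowed. Put $T(w)=\sum_iw_ic_ic_i^T$, identify sets with their indicator vectors, and let $\alpha=\min_{|\mathcal I|=K}\operatorname{tr}T(\mathcal I)^{-1}$.*

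*(a) We have $\alpha\le(n-K+1)\operatorname{tr}T(\mathbf 1)^{-1}$. For every positive $w$, we have $\alpha\le(\sum_iw_i)\operatorname{tr}T(w)^{-1}$.*

*(b) Let $s$ be a positive integer. If $w\in[0,1]^n$, $\sum_iw_i\le s$ and $T(w)$ is invertible, then some set $\mathcal L$ with $|\mathcal L|\le K+s-1$ has $\operatorname{tr}T(\mathcal L)^{-1}\le4\operatorname{tr}T(w)^{-1}$.*

*Proof.* Write $w^{\mathcal I}=\prod_{i\in\mathcal I}w_i$. The Cauchy–Binet formula gives

$$\det T(w)=\sum_{|\mathcal I|=K}w^{\mathcal I}\det T(\mathcal I),\qquad \operatorname{tr}\operatorname{adj}T(w)=\sum_{|\mathcal J|=K-1}w^{\mathcal J}\operatorname{tr}\operatorname{adj}T(\mathcal J). \tag{3}$$

(a) For $|\mathcal I|=K$ we have $\alpha\det T(\mathcal I)\le\operatorname{tr}\operatorname{adj}T(\mathcal I)$. Expand the right side by (3), multiply by $w^{\mathcal I}$ and sum over $\mathcal I$. This yields

$$\alpha\det T(w)\le\Big(\max_{|\mathcal J|=K-1}\sum_{i\notin\mathcal J}w_i\Big)\operatorname{tr}\operatorname{adj}T(w),$$

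which implies both claims.

(b) Include each $i$ in $\mathcal L$ independently with probability $w_i/2$. Reweight this law by $\det T(\mathcal L)/\det T(w/2)$. By (3), the result is a probability law under which $\operatorname{tr}T(\mathcal L)^{-1}$ has mean at most $2\operatorname{tr}T(w)^{-1}$.

Also by (3), the new law is a mixture, over sets $\mathcal I$ of size $K$, of the old law conditioned on $\mathcal L\supseteq\mathcal I$. Thus $|\mathcal L|-K$ is nonnegative and has mean at most $s/2$. By Markov's inequality, $|\mathcal L|\le K+s-1$ with probability at least $1/2$. Conditioning on this event proves the claim. ∎

For a positive integer $s$, define the relaxed error

$$f_1(s)=\min\Big\{\operatorname{tr}\Big(\sum_iw_ia_ia_i^T\Big)^{-1}:\ w\in[0,1]^{N_1},\ \sum_iw_i\le s\Big\},$$

and define $f_2$ likewise. Uniform weights give $f_\nu(s)\le K_\nu/s$ when $s\le N_\nu$. By Lemma 1(b), factor $\nu$ has a set of at most $K_\nu+s-1$ nodes with error at most $4f_\nu(s)$.

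**Lemma 2.** *Fix a factor and a positive integer $s$, and let $f=f_\nu(s)$. There is a score $y$ such that $\sum_iv_iy_i\le1/f$ for all $v\in[0,1]^{N_\nu}$ with $\sum_iv_i\le s$. In particular, if $\mathcal H$ consists of the $\min\{s,N_\nu\}$ nodes of largest score, then*

$$\sum_{i\in\mathcal H}y_i\le\frac1f,\qquad y_i\le\frac1{sf}\quad(i\notin\mathcal H). \tag{4}$$

*Proof.* Let $w$ be a minimizer, let $T$ be its information matrix, and take $C=T^{-1}/f$. The partial derivatives of the objective at $w$ are $-f^2y_i$. Optimality therefore gives $\sum_iv_iy_i\le\sum_iw_iy_i=1/f$. ∎

For the lower bounds, we prescribe the rows first and build the graphs afterwards. A *template* is a finite list of vectors $c_i\in\mathbb R^K$ with masses $\mu_i\ge0$ such that $\sum_i\mu_i=1$ and $\sum_i\mu_ic_ic_i^T=I$. It represents a factor with infinitely many nodes for each vector of positive mass and one node for each vector of mass zero. Definition 1 applies to a pair of templates, because a given budget allows only finitely many sampling patterns up to relabeling.

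The next lemma is a variant of the row-wise consistency of spectral embeddings of random dot product graphs [15]. For weighted graphs, the freedom to prescribe Laplacian eigenspaces appears in [16].

**Lemma 3.** *Consider two templates in which either (a) all vectors have first coordinate $1$, or (b) all vectors are nonzero and entrywise nonnegative. For each $m$, their price is a limit of prices of pairs of connected unweighted graphs. The bands are Laplacian bands in case (a) and adjacency bands in case (b).*

*Proof.* We treat each template separately. Let $X\in\mathbb R^{N\times K}$ have one row for each vector of mass zero and $(\mu_i+o(1))N$ rows for each other vector. Then $X^TX/N\to I$ as $N\to\infty$.

Put $G=\operatorname{diag}(\frac12,\epsilon,\dots,\epsilon)$ in case (a) and $G=\epsilon(I+\mathbf1\mathbf1^T)$ in case (b). For a small fixed $\epsilon>0$, the entries of $W=XGX^T$ lie in a compact subset of $(0,1)$ that does not depend on $N$. Join distinct nodes $u,v$ independently with probability $W_{uv}$, and let $A$ be the adjacency matrix. The following hold with probability tending to one.

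- Any two nodes have a common neighbor, so the graph is connected.
- $\|A-W\|_2=o(N)$, because $\mathbb E\operatorname{tr}(A-\mathbb EA)^4=O(N^3)$.
- The entries of $(A-W)X$ are uniformly $o(N)$, by Hoeffding's inequality and a union bound.

Fix a sequence of graphs with these properties. Let $Q=A/N+\Delta$, where $\Delta=\frac12I-\operatorname{diag}(A\mathbf1)/N$ in case (a) and $\Delta=0$ in case (b). In both cases, the band is spanned by the top $K$ eigenvectors of $Q$. In case (a), $\mathbf1=Xe_1$, so $A\mathbf1/N=XGe_1+o(1)=\frac12\mathbf1+o(1)$ uniformly in the entries. Hence in both cases $\|\Delta\|_2\to0$ and $\|Q-W/N\|_2\to0$.

The $K$ nonzero eigenvalues of $W/N$ converge to those of $G\succ0$. By the perturbation theorems of Weyl and Davis–Kahan, the band has a basis $\hat X$ with $\hat X^T\hat X=NI$ and $\|\hat X-X\|_F=o(\sqrt N)$. Moreover, $Q\hat X=\hat X\hat G$ with $\hat G=\hat X^TQ\hat X/N\to G$. Row $v$ of this identity reads

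$$\hat X_v(\hat G-\Delta_{vv}I)=A_v\hat X/N=A_vX/N+o(1)=X_vG+o(1),$$

where the middle step uses $\|A_v\|\le\sqrt N$. Therefore $\hat X_v-X_v\to0$ uniformly in $v$. By continuity, the error of each of the finitely many sampling patterns converges, and so does the price. ∎

## Appendix B. Proof of Theorem 1

Let $\alpha_\nu$ be the least error of $K_\nu$ nodes of factor $\nu$. At the critical budget, $E_{\rm gr}=\alpha_1\alpha_2$.

**Upper bound.** Let $|\mathcal S|=\tilde K$ and $E(\mathcal S)<\infty$. The vectors $a_i\otimes b_j$ with $(i,j)\in\mathcal S$ form a basis. Hence the $a_i$ and the $b_j$ that occur are nonzero and span their respective spaces.

Put $A=\sum_{(i,j)\in\mathcal S}a_ia_i^T$ and $\tau=\operatorname{tr}A^{-1}$. The score $y$ with $C=A^{-1}/\tau$ is positive on $\mathcal S$ and satisfies $\sum_{(i,j)\in\mathcal S}y_i=1/\tau$.

Next put $B=\sum_{(i,j)\in\mathcal S}y_ib_jb_j^T$ and $\sigma=\operatorname{tr}B^{-1}$. The score $z$ with $D=B^{-1}/\sigma$ satisfies $\sum_{(i,j)\in\mathcal S}y_iz_j=1/\sigma$. By (2), $E(\mathcal S)\ge\sigma$.

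Lemma 1(a), applied to the two families indexed by $\mathcal S$, gives $\alpha_1\le(\tilde K-K_1+1)\tau$ and $\alpha_2\le\sigma/\tau$. Thus $\alpha_1\alpha_2\le(\tilde K-K_1+1)E(\mathcal S)$.

**Lower bound.** Let $p=K_1-1$, $q=K_2-1$ and $n=pq+1$. Choose generic vectors $u_1,\dots,u_n\in\mathbb R^p$ and $v_1,\dots,v_n\in\mathbb R^q$. Append $u_{n+k}=e_k$ for $1\le k\le p$ and $v_{n+l}=e_l$ for $1\le l\le q$. Then any $p$ of the $u_i$ are independent, as are any $q$ of the $v_i$.

Since pure tensors span $\mathbb R^{pq}$, genericity also makes any $pq$ of the tensors $u_i\otimes v_i$, $i\le n$, independent. These $n$ tensors thus satisfy a relation with no zero coefficient. After rescaling $v_1,\dots,v_n$, we have

$$\sum_{i=1}^nu_i\otimes v_i=0. \tag{5}$$

For large $M$, give the two factors the vectors $(1,\xi_i)$ and $(1,\zeta_i)$, where $\xi_0=0$, $\zeta_0=0$ and

$$\xi_i=M^iu_i\quad(1\le i\le n+p),\qquad \zeta_i=\begin{cases}M^{n+1-i}v_i,&1\le i\le n,\\ M^iv_i,&n<i\le n+q.\end{cases}$$

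*1. Grids.* Take $K_1$ independent vectors $(1,\xi_i)$. Their error is at least the first diagonal entry of the inverse information matrix. This entry equals $\sum_i\gamma_i^2$, where $\sum_i\gamma_i=1$ and $\sum_i\gamma_i\xi_i=0$.

If $\xi_0$ is among the chosen vectors, then $\gamma$ is its indicator. Otherwise, the chosen $u_i$ satisfy a relation $\sum_i\beta_iu_i=0$ that is unique up to scale and has no zero coefficient. Then $\gamma_i$ is proportional to $\beta_iM^{-i}$, so $\gamma$ tends to a coordinate vector as $M\to\infty$. Hence $\alpha_1\ge1-o(1)$. The exponents in the second factor are also distinct, so $\alpha_2\ge1-o(1)$.

*2. An unstructured set.* Observe the $n+p+q=\tilde K$ nodes

$$(\xi_i,\zeta_i)\ \ (1\le i\le n),\qquad(\xi_{n+k},0)\ \ (1\le k\le p),\qquad(0,\zeta_{n+l})\ \ (1\le l\le q).$$

Write the signal as $c+g^T\xi+h^T\zeta+\xi^TF\zeta$. Rescale the unknowns by $g'_k=M^{n+k}g_k$, $h'_l=M^{n+l}h_l$ and $F'=M^{n+1}F$. As $M\to\infty$, the observed linear forms converge to

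$$c+u_i^TF'v_i,\qquad c+g'_k,\qquad c+h'_l .$$

By (5), $c$ is the average of the first $n$ forms. Since the $u_i\otimes v_i$ span $\mathbb R^{pq}$, the limiting system is invertible. Hence the estimate of $c$ has variance tending to $1/n$, and the estimates of $g',h',F'$ have bounded variances. The variances for $g,h,F$ therefore tend to zero, and $E(\mathcal S)\to1/n$.

*3. Normalization.* In the first factor, give $(1,\xi_{n+k})$ mass $M^{-2(n+k)}$ for $1\le k\le p$, and give $(1,\xi_0)$ all the remaining mass. The second moment matrix $\Sigma$ satisfies $\Sigma_{11}=1$ and $\Sigma\to I$.

Let $\Sigma=RR^T$ be the Cholesky factorization, with $R$ lower triangular. Multiplying all vectors by $R^{-1}$ produces a template whose first coordinates are still $1$. Do the same in the second factor. All errors change by factors $1+o(1)$, so the price is at least $n-o(1)$. Lemma 3(a) completes the proof. ∎

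## Appendix C. Proof of Theorem 2

**Upper bound.** Choose

$$t=1+\Big\lfloor\tfrac12\min\{r/K_1,\sqrt r\}\Big\rfloor,\qquad \ell=K_2+t-1,\qquad s=1+\Big\lfloor\frac r{2\ell}\Big\rfloor .$$

Then $(K_1+s-1)\ell=\tilde K+K_1(t-1)+(s-1)\ell\le m$. By Lemma 1(b), $E_{\rm gr}\le16f_1(s)f_2(t)$.

Take the scores $y,z$ and the sets $\mathcal H_1,\mathcal H_2$ of Lemma 2 for $s$ and $t$, respectively. A set $\mathcal S$ with finite error and $|\mathcal S|\le m$ consists of a basis of $\tilde K$ nodes and at most $r$ further nodes. In the basis, each $i$ occurs at most $K_2$ times and each $j$ at most $K_1$ times. In $\mathcal S$, these multiplicities are therefore at most $K_2+r$ and $K_1+r$.

Split the sum in (2) according to whether $i\in\mathcal H_1$ and whether $j\in\mathcal H_2$. By (4),

$$\frac{f_1(s)f_2(t)}{E(\mathcal S)}\le1+\frac{K_2+r}t+\frac{K_1+r}s+\frac m{st}=Y+Z,$$

where

$$Y=\Big(1+\frac{K_1}s\Big)\Big(1+\frac{K_2}t\Big),\qquad Z=\frac rs+\frac rt+\frac r{st}.$$

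Let $u=\min\{r,K_1\}+\sqrt r$. The inequality $1+\lfloor x/2\rfloor\ge(1+x)/3$ gives $r/t\le3u$ and $r/s\le3\min\{r,\ell\}\le3u$. Thus $Z\le9u$. There are two cases for $Y$.

1. If $r>\tilde K$, then $Y\le1+Z\le10u$.
2. If $r\le\tilde K$, put $\sigma=1+r/K_2$ and $\tau=1+r/K_1$. Then $\sigma\le\frac32K_1$ and $\tau\le\frac32K_2$. Also $r/K_1\le\sqrt r$ and $\ell\le\frac32K_2$, so $t\ge\tau/3$ and $s\ge2\sigma/9$. Consequently,

$$Y\le\frac{6K_1}\sigma\cdot\frac{9K_2}{2\tau}=\frac{27\tilde K}{\sigma\tau}.$$

In both cases $Y+Z\le27\Psi$, and so $\rho(m)\le432\Psi$.

**Lower bound, first term.** Use the templates of Appendix B. A grid with finite error has $|\mathcal L_1|\le K_1+r/K_2$ and $|\mathcal L_2|\le K_2+r/K_1$. Lemma 1(a) gives $E_\nu(\mathcal L_\nu)\ge\alpha_\nu/(|\mathcal L_\nu|-K_\nu+1)$. Since $E_{\rm un}\le1/n+o(1)$, the price is at least

$$\frac{n-o(1)}{(1+r/K_1)(1+r/K_2)} .$$

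Here $n\ge\tilde K/2$, because $2n-\tilde K=(K_1-2)(K_2-2)$. Lemma 3(a) transfers this bound to graphs.

**Lower bound, other terms.** Say that a node has *type* $k$ and *energy* $\eta$ if its vector is $\sqrt\eta\,e_k$. When all nodes have this form, $T(\mathcal S)$ is diagonal. Its entry for the cell $(k,l)$ is the sum of the products of energies over the samples of types $(k,l)$.

In the two constructions below, each type that is not mentioned has a single node of energy $\Lambda$, and we let $\Lambda\to\infty$. Every cell involving such a type needs one sample and then contributes $o(1)$ to the error.

Put $R=r+1$. If a grid with finite error uses $s$ and $t$ nodes of type 1 in the two factors, then $(K_1+s-1)(K_2+t-1)\le m$. It follows that

$$t\le1+r/K_1,\qquad st\le R. \tag{6}$$

*1. The term $\min\{r,K_1\}$.* Give the first factor one node of type 1 and the second factor $R$ nodes of type 1, all of energy $1$. An unstructured set can place $R$ samples in cell $(1,1)$, for an error of $1/R+o(1)$. A grid has error at least $1/t$. By (6), the limiting price is at least $R/(1+r/K_1)\ge\frac12\min\{r,K_1\}$.

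*2. The term $\sqrt r$.* Give each factor $R$ nodes of type 1 and energy $1$. Add one heavy node of energy $\sqrt R$ to each factor, of type 2 in the first and of type 1 in the second. By (6), every grid has error at least

$$\Big(\frac1s+\frac1{\sqrt R}\Big)\frac1{t+\sqrt R}=\frac{s+\sqrt R}{\sqrt R\,(st+s\sqrt R)}\ge\frac1R .$$

An unstructured set can pair each heavy node with $1+\lfloor r/2\rfloor\ge R/2$ of the $R$ light nodes of the other factor, and use one sample in each remaining cell. The cells $(1,1)$ and $(2,1)$ then have entries at least $R^{3/2}/2$, so the error is at most $4R^{-3/2}+o(1)$. The limiting price is at least $\sqrt r/4$.

To obtain templates, fix a large $\Lambda$. Multiply the vectors above by $M$, give them mass zero, and add the vectors $\sqrt{K_\nu}e_k$ with mass $1/K_\nu$ each. Dividing all vectors by $M$ does not change the price, and it sends the added vectors to zero as $M\to\infty$. By continuity, the price of the templates tends to that of the original construction. Lemma 3(b) now applies.

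Finally, the three terms of $\Psi$ are at most $2P(m)$, $2P(m)$ and $4P(m)$, so $\Psi\le8P(m)$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Upper bound.** Let $m\ge2\tilde K$, and put

$$s_\nu=\lceil K_\nu/3\rceil,\qquad\lambda_\nu=f_\nu(s_\nu)\le3,\qquad\lambda=\min\{\lambda_1,\lambda_2\},\qquad\Omega=mE_{\rm un}.$$

*1. Flattening the scores.* We claim that factor $\nu$ has a score $y'$ and a node set $\mathcal H_\nu$ such that

$$\sum_{i\in\mathcal H_\nu}y'_i\le\frac4{\lambda_\nu},\qquad y'_i\le\frac{12}{K_\nu\lambda_\nu}\ \ (i\notin\mathcal H_\nu),\qquad y'_i\le\frac{48}{K_\nu\lambda_\nu^2}\ \ (\text{all }i). \tag{7}$$

The argument is the same for both factors, so take $\nu=1$ and write $s=s_1$ and $f=\lambda_1$. Let $y$, its matrix $C$ and the set $\mathcal H_1$ be given by Lemma 2. Uniform weights $v$ in that lemma, together with (1), give

$$\|C\|_F^2=\frac1{N_1}\sum_iy_i\le\frac1{sf}.$$

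Let $k=\lfloor sf/4\rfloor$, so that $k\le K_1/4<s$. Let $\Pi$ be the orthogonal projector onto the span of the vectors $Ca_i$ for the $k$ nodes of largest score. Then $|\operatorname{tr}\Pi C|\le\sqrt k\,\|C\|_F\le\frac12$. The matrix

$$C'=\frac{(I-\Pi)C}{1-\operatorname{tr}\Pi C}$$

therefore defines a score $y'\le4y$ that vanishes on those $k$ nodes. The $k+1$ largest values of $y$ sum to at most $1/f$, so every other node has $y_i\le1/((k+1)f)\le4/(sf^2)$. Together with (4) and $s\ge K_1/3$, this proves (7).

*2. Arbitrary sets.* Apply (2) three times. Use first the constant score on both factors, then the flattened score on the first factor and the constant score on the second, and finally the flattened scores on both. We obtain

$$\Omega\ge\max\Big\{1,\ \frac{K_1\lambda_1^2}{48},\ \frac{\tilde K\lambda^3}{600}\Big\}. \tag{8}$$

For the last bound, the nodes of $\mathcal H_1\times\mathcal H_2$ contribute at most $16/\lambda^2\le24m/(\tilde K\lambda^3)$ to (2) in total. Every other node contributes at most $576/(\tilde K\lambda^3)$.

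*3. Grids.* For each $\nu\in\{1,2\}$, we claim that

$$\rho(m)\le\max\{12K_{3-\nu},\ 64\tilde K\lambda_\nu/\Omega\}. \tag{9}$$

The argument does not use $K_1\ge K_2$, so again take $\nu=1$.

Suppose first that $m\le4K_1N_2$, and let $t=\lceil m/(4K_1)\rceil\le N_2$. Lemma 1(b) gives a grid with sides at most $K_1+s_1-1\le4K_1/3$ and $K_2+t-1\le3m/(4K_1)$. It has at most $m$ nodes, and its error is at most $16\lambda_1K_2/t\le64\tilde K\lambda_1/m$.

Suppose next that $m>4K_1N_2$, and let $s=\lceil m/(2N_2)\rceil$. Take $\mathcal L_2=\mathcal V_2$, and take $\mathcal L_1$ from Lemma 1(b) for this $s$. The grid has at most $(K_1+s-1)N_2\le m$ nodes and error at most $4f_1(s)K_2/N_2$. On the other hand, (2) with the score of Lemma 2 and $z\equiv1$ gives

$$\frac1{E_{\rm un}}\le\frac{N_2+m/s}{f_1(s)}\le\frac{3N_2}{f_1(s)} .$$

Hence $\rho(m)\le12K_2$, which proves (9).

*4. Combining the bounds.* By (8), $\Omega\ge\Omega^{1/2}\ge\lambda_1\sqrt{K_1/48}$. Then (9) with $\nu=1$ gives $\rho(m)\le444K_2\sqrt{K_1}$. This settles the case $K_1\ge K_2^2$, in which $\Gamma=K_2\sqrt{K_1}$.

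If $K_1<K_2^2$, then $\Gamma=\tilde K^{2/3}\ge K_1$. By (8), $\Omega\ge\Omega^{1/3}\ge\lambda(\tilde K/600)^{1/3}$. Apply (9) with an index $\nu$ for which $\lambda_\nu=\lambda$. This gives $\rho(m)\le64\cdot600^{1/3}\,\Gamma\le540\,\Gamma$.

**Lower bound.** Let $m\ge\tilde K^3$ and $\theta=\Gamma/\tilde K=\min\{\tilde K^{-1/3},K_1^{-1/2}\}$. For each $K\in\{K_1,K_2\}$, we build a template with two kinds of vectors.

- The *bulk* vectors are the rows of the first $K$ columns of the Sylvester–Hadamard matrix of order $h$, where $h$ is the least power of two with $h\ge K$. Each has mass $1/h$. Note that $h\le2(K-1)$.
- The *peak* vectors are $e_1\pm\sqrt{\eta_k}\,e_k$ for $2\le k\le K$, each with mass zero. If $k\le\lceil\theta K\rceil$, we set $\eta_k=K$ and call $k$ *low*. Otherwise, we set $\eta_k=K\tilde K$ and call $k$ *high*.

All first coordinates equal $1$. We also put $\eta_1=0$.

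*1. Grids.* For $\ell$ nodes of a factor, the $k$th diagonal entry of the information matrix $T$ is at most $\ell+2\eta_k$. Since $(T^{-1})_{kk}\ge1/T_{kk}$, their error is at least

$$\phi(\ell)=\sum_{k=1}^K\frac1{\ell+2\eta_k}.$$

This function is decreasing. It satisfies $\ell\phi(\ell)\ge\theta K/3$ for $\ell\ge K$, and $\ell\phi(\ell)\ge K/3$ for $\ell\ge K\tilde K$.

A grid with finite error has sides $\ell_\nu\ge K_\nu$. Increase them to real numbers with $\ell_1\ell_2=m$. Since $m\ge(K_1\tilde K)(K_2\tilde K)$, at least one side then satisfies $\ell_\nu\ge K_\nu\tilde K$. Therefore

$$mE_{\rm gr}\ge\theta\tilde K/9=\Gamma/9 .$$

*2. An unstructured set.* We use five disjoint blocks, omitting any that are empty. The first is a product of bulk nodes of both factors. Each of the other four is the product of all low peaks, or all high peaks, of one factor with bulk nodes of the other factor. Bulk nodes are always taken in complete copies of the $h$ Hadamard rows.

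With a single copy, a block has at most $4(K_1-1)(K_2-1)\le\tilde K^2/4\le m/5$ nodes. We can thus choose the numbers of copies so that each block has between $m/10$ and $m/5$ nodes.

Every block has a diagonal information matrix. The first block contributes at least $m/10$ to every cell $(k,l)$. A block made from $d$ peak coordinates of energy $\eta$ contributes at least $(m/10)\eta/d$ to each cell that involves one of these coordinates. We have $\eta/d\ge1/\theta$ for low coordinates and $\eta/d\ge\tilde K$ for high ones.

Apart from $(1,1)$, at most $(1+\theta K_1)(1+\theta K_2)-1$ cells have no high coordinate, and each of them has a low one. Summing over the cell $(1,1)$, these cells, and the cells with a high coordinate gives

$$\frac{mE_{\rm un}}{10}\le1+\big(\theta^2K_1+\theta^2K_2+\theta^3\tilde K\big)+1\le5 .$$

The price of the templates is thus at least $\Gamma/450$, and Lemma 3(a) completes the proof. ∎

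**Proof of Corollary 1.** The proof of the bound $444K_2\sqrt{K_1}$ did not use $K_1\ge K_2$, so let the second factor be the one with rows of equal norm. By (1), $\|b_j\|^2=K_2$, and $D=I/K_2$ gives the score $z\equiv1/K_2$. Use it wherever $z\equiv1$ was used. The first two bounds in (8) are multiplied by $K_2$, and the term $12K_2$ in (9) becomes $12$. Step 4 then gives $\rho(m)\le444\sqrt{K_1}$. ∎
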